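\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact Solution of Nested Multistage Group Partition Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In nested multistage group partition testing, $d$ defectives are to be found among $n$ items. The first stage partitions the items into pools, each later stage partitions every positive pool again, and all parts are tested. We determine the optimal worst-case number of tests with at most $s$ stages, exactly and for all $n$, $d$ and $s$. Under the convention that all $s$ stages must be used, Shao determined the optimum to within one test for $n\ge d(\frac e2d^{2s-3})^s$ and conjectured that a balanced algorithm is optimal for large $n$. We prove this conjecture for $s\ge3$ and every $n>4\cdot3^{s-2}d$. The constant $4\cdot 3^{s-2}$ is best possible, since for $d\ge7$ the algorithm is not optimal at $n=(4d-9)3^{s-2}$.
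\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Review of Results}

Group testing began with Dorfman's proposal to screen blood samples in pools \cite{dorfman}. A test on a pool is positive exactly when the pool contains a defective item, and the aim is to find the defectives with few tests. General accounts are given by Du and Hwang \cite{duhwang} and by Aldridge et al.\ \cite{ajs}. We work in the combinatorial setting, where exactly $d$ of the $n$ items are defective and a deterministic strategy is judged by its worst case.

A multistage strategy performs its tests in $s$ batches, each of which may depend on the outcomes of earlier batches. In multistage group partition testing (MSGPT), the first stage partitions the items, and each later stage partitions the pools just found positive. Following Shao \cite{shao}, we call this the $(n,d,s)$ problem. We treat two conventions, both defined in Section~\ref{sec:pre}. The optimum is $T_d^*(n,s)$ when a defective may be isolated before the last stage. It is $T_d(n,s)$ when all $s$ stages must be used, as in \cite{shao}.

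Li \cite{li} showed that about $ds(n/d)^{1/s}$ tests suffice. Damaschke et al.\ \cite{dmt} gave lower bounds of this order for strategies with disjoint simultaneous pools, and Gajpal et al.\ \cite{gajpal} treated $d=1$ by dynamic programming. The most precise result known to us is that of Shao, who solved the cases $d=1$ and $s=2$ and proved \cite[Theorem~6]{shao} that
\begin{equation}\label{eq:shao}
\Bigl\lceil ds\Bigl(\frac nd\Bigr)^{1/s}\Bigr\rceil\le T_d(n,s)\le
\Bigl\lceil ds\Bigl(\frac nd\Bigr)^{1/s}\Bigr\rceil+1
\qquad\text{for } n\ge d\Bigl(\frac e2d^{2s-3}\Bigr)^s .
\end{equation}
The upper bound comes from a balanced refinement of Li's strategy \cite[Algorithm~3]{shao}, whose number of tests is denoted by $M_d(n,s)$. Shao conjectured \cite[Section~5]{shao} that $T_d(n,s)=M_d(n,s)$ for large $n$, for instance in the range of \eqref{eq:shao}.

Exact results are also known for two neighbouring problems. If the tree of pools is fixed in advance and its height is unrestricted, MSGPT becomes the replacement problem for key trees in multicast encryption. Snoeyink et al.\ \cite{ssv} treated that problem for $d=1$. Wu et al.\ \cite{wlc} solved it for $d=2$, and for constant $d$ they computed an optimal tree in time $O(n^{(d+1)^2})$. For sequential nested strategies with tests that count the defectives, Aigner and Schughart \cite{as} found the optimal number of tests and Wang et al.\ \cite{wzc} found an explicit optimal plan. None of these results restricts the number of stages.

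We replace \eqref{eq:shao} by exact values. Let $P_h(k)$ be the largest product of at most $h$ positive integers with sum at most $k$. Theorem~\ref{thm:exact} states that
\begin{equation}\label{eq:intro1}
T_d^*(n,s)=\min_{k=0,1,2,\dots}\Bigl\{dk+\Bigl\lceil\frac{n}{P_{s-1}(k)}\Bigr\rceil\Bigr\}
\qquad\text{for all } 1\le d\le n,\ s\ge1 .
\end{equation}
From this we derive Theorem~\ref{thm:conj}, which proves Shao's conjecture:
\begin{equation}\label{eq:intro2}
T_d(n,s)=T_d^*(n,s)=M_d(n,s)\qquad\text{for } s\ge3,\ n>4\cdot3^{s-2}d .
\end{equation}
The gap of one test in \eqref{eq:shao} is thus closed, and the threshold becomes linear in $d$, where that of \eqref{eq:shao} has degree $2s^2-3s+1$. Theorem~\ref{thm:sharp} shows that the constant $4\cdot3^{s-2}$ cannot be lowered.

The large threshold in \eqref{eq:shao} serves to exclude first partitions with few parts, after which one defective is placed in each of the $d$ largest pools. Our adversary handles every partition by allowing several defectives in a pool. It distributes them by the classical rule of marginal allocation (see Fox \cite{fox}), which applies because the cost is concave in the number of defectives. Concavity of this kind was used in \cite{wzc}, and the idea of bounding the number of items for a given budget appears in \cite{shao,wlc}. The new step is Lemma~\ref{lem:size}, which bounds the size of a pool by the adversary's net gain from it.

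Section~\ref{sec:pre} fixes the model and collects facts about $P_h(k)$. Section~\ref{sec:star} proves \eqref{eq:intro1}. Section~\ref{sec:full} proves \eqref{eq:intro2}, shows that its threshold is sharp, and extends the range of \eqref{eq:shao}. Section~\ref{sec:end} explains why the nesting assumption is needed and lists what remains open. Routine proofs are in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Notation}\label{sec:pre}

All parameters are integers unless stated otherwise. We use the following conventions.
\begin{enumerate}
\item Exactly $d$ of the $n$ items are defective, $1\le d\le n$, and tests are free of error.

\item A \emph{nested $s$-stage strategy} partitions the items into nonempty pools at stage $1$ and tests all of them. At each later stage, it partitions every pool that was positive at the preceding stage and has more than one item, and tests all the parts. Each partition may depend on all outcomes of earlier stages. The pools of stage $s$, if there are any, must be singletons. The least worst-case number of tests of such a strategy is $T_d^*(n,s)$. As in \cite{shao}, a part is tested even when its outcome could be deduced, so $T_d^*(n,1)=n$.

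\item A nested strategy has \emph{full depth} if every partition has at least two parts and no positive singleton appears before stage $s$. For $n\ge2^s$, the optimum over these strategies is $T_d(n,s)$. In \cite{shao} this convention is imposed by requiring at least two subgroups at each stage and setting $T_1(1,1)=\infty$.

\item A partition is \emph{balanced} if the sizes of its parts differ by at most one.
\end{enumerate}

Clearly $T_d^*(n,s)\le T_d(n,s)$. We prove our lower bounds for $T_d^*$ and our upper bounds on $T_d$ by full-depth strategies. The results on $T_d$ therefore also hold under any convention between these two.

For $h,k\ge0$, let $P_h(k)$ be the largest product of a list of at most $h$ positive integers with sum at most $k$. The empty product is $1$. Thus $P_0(k)=1$, and for $h\ge1$
\begin{equation}\label{eq:small}
P_h(0)=P_h(1)=1,\qquad P_h(2)=2,\qquad P_h(3)=3,\qquad P_h(4)=4 .
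\end{equation}
The next lemma is standard; compare \cite[Lemma~3]{shao}.

\begin{lemma}\label{lem:value}
Let $h,k\ge1$ and $g=\min\{h,\lceil k/3\rceil\}$. Write $k=gt+i$ with $0\le i<g$. Then $P_h(k)=t^{g-i}(t+1)^i$. In particular, this holds with $g=h$ whenever $k\ge3h-2$.
\end{lemma}

We also need to bound the growth of $P_h$. The value $k=1$ is exceptional, so we put
\[
Q_h(k)=P_h(k)\quad(k\ne1),\qquad Q_h(1)=\tfrac43 .
\]

\begin{lemma}\label{lem:growth}
For $h\ge1$ and $k\ge0$,
\[
P_h(k)\le Q_h(k),\qquad P_h(k+1)\le2Q_h(k),\qquad P_h(k+2)\le P_h(k+3)\le3Q_h(k).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:products}. For all $d,n,s\ge1$, including $d>n$, define
\begin{equation}\label{eq:F}
F_d(n,s)=\min_{k\ge0}\Bigl\{dk+\Bigl\lceil\frac n{P_{s-1}(k)}\Bigr\rceil\Bigr\}.
\end{equation}
The term $k=0$ equals $n$, and every other term exceeds $d$. Since also $P_0(k)=1$, we have
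\begin{equation}\label{eq:trivial}
F_d(n,s)=n\qquad\text{if } s=1 \text{ or } d\ge n .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Solution of \texorpdfstring{$T_d^*(n,s)$}{T*(n,s)}}\label{sec:star}

\subsection{The Upper Bound}

Algorithm~\ref{alg:one} is the strategy of Li \cite{li} and Shao \cite{shao}, with its integer branching numbers chosen by \eqref{eq:F}.

\begin{algorithm}[!ht]
\caption{}\label{alg:one}
\begin{algorithmic}
\STATE step 1: Choose $k$ attaining the minimum in \eqref{eq:F}.
\STATE step 2: Write $P_{s-1}(k)=a_1\cdots a_h$ with $0\le h\le s-1$, all $a_r\ge2$ and $a_1+\dots+a_h\le k$.
\STATE step 3: At stage $1$, test a balanced partition into $\lceil n/P_{s-1}(k)\rceil$ pools.
\STATE step 4: At stage $r+1$, for $1\le r\le h$, test a balanced partition of each positive pool $X$ of stage $r$ with $|X|>1$ into $\min\{a_r,|X|\}$ parts.
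\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
$T_d^*(n,s)\le F_d(n,s)$.
\end{proposition}

\begin{proof}
A pool of stage $r$ has at most $a_r\cdots a_h$ items, so the pools of stage $h+1\le s$ are singletons. At most $d$ pools are positive at each stage. The number of tests is therefore at most $\lceil n/P_{s-1}(k)\rceil+d(a_1+\dots+a_h)\le F_d(n,s)$.
\end{proof}

\subsection{Some Auxiliary Lemmas}

We first turn a bound on the cost into a bound on the number of items.

\begin{lemma}\label{lem:capacity}
Let $h,j,x\ge1$ and $k_1,\dots,k_j\ge0$. If $F_j(x,h)\le k_1+\dots+k_j$, then
\[
x\le P_h(k_1)+\dots+P_h(k_j).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:F}, some $\ell\ge0$ satisfies $j\ell+x/P_{h-1}(\ell)\le k_1+\dots+k_j$. Hence
\[
x\le\sum_{a=1}^j(k_a-\ell)P_{h-1}(\ell).
\]
If $k_a\le\ell$, the $a$-th term is nonpositive. If $k_a>\ell$, we append the entry $k_a-\ell$ to a list attaining $P_{h-1}(\ell)$, which shows that the term is at most $P_h(k_a)$.
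\end{proof}

Consider a pool of size $x\ge1$ that has just been tested and contains $j$ defectives, with $h\ge1$ stages remaining. We assign to it the future cost
\[
C_h(x,j)=\begin{cases}0,& j=0\text{ or }x=1,\\ F_j(x,h),&\text{otherwise}.\end{cases}
\]
We use this definition for all $j\ge0$, and put $\Delta_h(x,j)=C_h(x,j)-C_h(x,j-1)$ for $j\ge1$.

\begin{lemma}\label{lem:concave}
The increments are integers with $\Delta_h(x,1)\ge\Delta_h(x,2)\ge\dots\ge0$, and $\Delta_h(x,j)=0$ for $j>x$.
\end{lemma}

\begin{proof}
We may assume $x\ge2$. The function $j\mapsto\min_{k\ge0}\{jk+\lceil x/P_{h-1}(k)\rceil\}$ is a minimum of nondecreasing affine functions with integer coefficients. On $j\ge0$ it is therefore concave, nondecreasing and integer valued. It agrees with $C_h(x,j)$ for $j\ge1$ and is positive at $j=0$. Lowering its value at $j=0$ to zero only raises the first increment. The last assertion follows from \eqref{eq:trivial}.
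\end{proof}

Suppose that the adversary pays a price $k$ for each defective placed in a pool and receives the future cost of the pool. The next lemma says that a pool offering a small net gain must be small.

\begin{lemma}\label{lem:size}
Let $h,x\ge1$ and $k,u\ge0$. If $C_h(x,j)-kj\le u$ for every $j\ge1$, then
\[
x\le(u+1)Q_h(k).
\]
\end{lemma}

\begin{proof}
The case $x=1$ is clear, so let $x\ge2$. Write $u=3q+r$ with $r\in\{0,1,2\}$. The hypothesis with $j=q+1$ gives
\[
F_{q+1}(x,h)\le k(q+1)+u=q(k+3)+(k+r).
\]
Lemmas~\ref{lem:capacity} and~\ref{lem:growth} now yield
\[
x\le qP_h(k+3)+P_h(k+r)\le3qQ_h(k)+(r+1)Q_h(k)=(u+1)Q_h(k).\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

The following lemma applies to every partition, whatever the number and the sizes of its parts.

\begin{lemma}\label{lem:step}
Let $h\ge1$, $1\le d\le n$, and $n=x_1+\dots+x_m$ with all $x_a\ge1$. There are $d_1,\dots,d_m$ with $0\le d_a\le x_a$ and $d_1+\dots+d_m=d$ such that
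\begin{equation}\label{eq:step}
m+\sum_{a=1}^mC_h(x_a,d_a)\ge F_d(n,h+1).
\end{equation}
\end{lemma}

\begin{proof}
Consider the $n$ increments $\Delta_h(x_a,j)$ with $1\le a\le m$ and $1\le j\le x_a$. Select the $d$ largest, breaking ties in favour of smaller $j$. Let $k$ be the smallest selected value, which is a nonnegative integer. By Lemma~\ref{lem:concave}, the increments selected for a given $a$ are those with $j\le d_a$, for some $0\le d_a\le x_a$. These numbers $d_a$ sum to $d$.

We have $\Delta_h(x_a,j)\ge k$ for $j\le d_a$. We also have $\Delta_h(x_a,j)\le k$ for all $j>d_a$, including $j>x_a$, where the increment is zero. Therefore
\[
u_a:=C_h(x_a,d_a)-kd_a=\max_{j\ge0}\{C_h(x_a,j)-kj\}.
\]
This is an integer, and it is nonnegative because the term $j=0$ vanishes. Lemma~\ref{lem:size} gives $u_a+1\ge x_a/Q_h(k)$. Writing $S$ for the left side of \eqref{eq:step}, we obtain
\[
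S=dk+\sum_{a=1}^m(u_a+1)\ge dk+\frac n{Q_h(k)} .
\]

If $k\ne1$, then $Q_h(k)=P_h(k)$. Since $S$ is an integer, $S\ge dk+\lceil n/P_h(k)\rceil\ge F_d(n,h+1)$.

If $k=1$, then
\[
S\ge d+\frac{3n}4=\frac12\,n+\frac12\Bigl(2d+\frac n2\Bigr)\ge\min\Bigl\{n,\ 2d+\frac n2\Bigr\}.
\]
Hence $S\ge\min\{n,2d+\lceil n/2\rceil\}$. By \eqref{eq:small}, these two numbers are the terms with index $0$ and $2$ in the minimum defining $F_d(n,h+1)$. So \eqref{eq:step} holds in this case too.
\end{proof}

\begin{theorem}\label{thm:exact}
For all $1\le d\le n$ and $s\ge1$, the optimal worst-case number of tests of a nested $s$-stage strategy is
\[
T_d^*(n,s)=\min_{k\ge0}\Bigl\{dk+\Bigl\lceil\frac n{P_{s-1}(k)}\Bigr\rceil\Bigr\},
\]
and Algorithm~\ref{alg:one} attains it. The optimum is unchanged if each test reports the number of defectives in its pool, provided that all parts of each partition are still tested.
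\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper}, it suffices to force $F_d(n,s)$ tests when the counts are reported. Fix a strategy, and call a set \emph{active at stage $r$} if it must be partitioned at that stage. The adversary maintains a count $d_X$, with $1\le d_X\le|X|$, for each active set $X$. At stage $1$ only the whole set is active, and its count is $d$. For $1\le r\le s$ put
\[
\Phi_r=(\text{number of tests before stage }r)+\sum_{X\text{ active at stage }r}F_{d_X}(|X|,s-r+1).
\]
Then $\Phi_1=F_d(n,s)$.

Let $r<s$. Once the strategy has chosen the partitions of stage $r$, the adversary applies Lemma~\ref{lem:step} with $h=s-r$ to each active set $X$. This divides $d_X$ among the parts of $X$, and the tests are answered with the resulting counts. The sets active at stage $r+1$ are the parts with positive count and more than one item, and $C_h$ vanishes on all other parts. Summing \eqref{eq:step} over $X$ gives $\Phi_{r+1}\ge\Phi_r$.

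At stage $s$, an active set $X$ costs $|X|=F_{d_X}(|X|,1)$ tests. The total number of tests is therefore $\Phi_s\ge\Phi_1=F_d(n,s)$.

It remains to realize the answers. Declare defective the positive singletons found before stage $s$, together with any $d_X$ items from each set $X$ active at stage $s$. The counts are additive over every partition. Hence exactly $d$ items are defective, and every pool tested before stage $s$ contains the reported number of them.
\end{proof}

\begin{remark}
Every rooted tree with $n\ge2$ leaves and height at most $s$ defines a nested strategy. Its cost on a set of $d$ leaves is the total number of children of their ancestors, which is the replacement cost of \cite{wlc}. Algorithm~\ref{alg:one} can be run on a tree fixed in advance. Thus $F_d(n,s)$ is also the optimal worst-case cost of replacing $d$ users in a key tree of height at most $s$. Taking $s=n$ solves the problem of \cite{wlc} for every $d$.
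\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Solution and Estimates of \texorpdfstring{$T_d(n,s)$}{T(n,s)}}\label{sec:full}

\subsection{Optimality of the Balanced Algorithm}

We use the parameters of \cite{shao}. For $n>d$ there are unique $t\ge1$, $0\le i\le s-1$ and $0\le j\le d-1$ with
\begin{equation}\label{eq:tij}
(dt+j)\,p<n\le(dt+j+1)\,p,\qquad\text{where } p=t^{s-1-i}(t+1)^i .
\end{equation}
Indeed, these intervals are consecutive when the triples $(t,i,j)$ are listed lexicographically. Shao's algorithm is nested, and by \cite[Theorem~3 and Algorithm~3]{shao} it uses at most
\[
M_d(n,s)=dst+di+j+1
\]
tests. To attain this number at full depth we use the following lemma, proved in Appendix~\ref{app:split}.

\begin{lemma}\label{lem:split}
Let $h\ge1$, $2\le a_1\le\dots\le a_h$ and $2^h\le x\le a_1\cdots a_h$. A set of $x$ items has a partition into at least $2$ and at most $a_1$ parts, all with sizes in $[2^{h-1},\,a_2\cdots a_h]$.
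\end{lemma}

\begin{theorem}\label{thm:conj}
Let $d\ge1$, $s\ge3$ and $n>4\cdot3^{s-2}d$, and let $t,i,j$ be given by \eqref{eq:tij}. Then
\[
T_d(n,s)=T_d^*(n,s)=dst+di+j+1 .
\]
\end{theorem}

\begin{proof}
The interval in \eqref{eq:tij} for $(t,i,j)=(2,s-2,0)$ has left endpoint $4\cdot3^{s-2}d$. The hypothesis therefore says that either $t\ge3$, or $t=2$ and $i\ge s-2$. Consequently
\[
K:=st+i\ge3s-2\qquad\text{and}\qquad p\ge2\cdot3^{s-2}\ge3\cdot2^{s-2}.
\]

\emph{Lower bound.} Lemma~\ref{lem:value} gives $P_s(K)=tp$ and $P_s(K+1)=(t+1)p$. Suppose that
\[
F_d(n,s)\le dK+j=(d-j)K+j(K+1).
\]
Lemma~\ref{lem:capacity} then gives $n\le(d-j)tp+j(t+1)p=(dt+j)p$, contrary to \eqref{eq:tij}. By Theorem~\ref{thm:exact},
\[
T_d(n,s)\ge T_d^*(n,s)=F_d(n,s)\ge dK+j+1=dst+di+j+1 .
\]

\emph{Upper bound.} At stage $1$, take a balanced partition into $m=dt+j+1\ge3$ pools. By \eqref{eq:tij},
\[
p\ge\frac nm>\frac{m-1}m\,p\ge\frac23\,p\ge2^{s-1},
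\]
so all pool sizes lie in $[2^{s-1},p]$. Let $a_1\le\dots\le a_{s-1}$ consist of $s-1-i$ copies of $t$ and $i$ copies of $t+1$. Their product is $p$. At stage $r+1$, for $1\le r\le s-1$, split each positive pool by Lemma~\ref{lem:split} with the list $a_r,\dots,a_{s-1}$. By induction, the pools of stage $r$ have sizes in $[2^{s-r},\,a_r\cdots a_{s-1}]$, so this is a full-depth strategy. It uses at most
\[
m+d(a_1+\dots+a_{s-1})=m+d\bigl((s-1)t+i\bigr)=dst+di+j+1
\]
tests.
\end{proof}

For $d\ge2$ and $s\ge3$ we have $\frac e2d^{2s-3}>3$, so Theorem~\ref{thm:conj} covers the whole range of \eqref{eq:shao}. The cases $d=1$ and $s\le2$ were settled in \cite{shao}. This proves Shao's conjecture.

\subsection{Sharpness of the Threshold}

Just below the threshold, it pays to spend only two tests on the first stage.

\begin{theorem}\label{thm:sharp}
Let $s\ge3$, $d\ge7$ and $n=(4d-9)3^{s-2}$. Then $n>d\,2^s$ and $T_d(n,s)<M_d(n,s)$. Hence, for each $s\ge3$, the factor $4\cdot3^{s-2}$ in Theorem~\ref{thm:conj} cannot be replaced by a smaller number independent of $d$.
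\end{theorem}

\begin{proof}
We have $n=(12d-27)3^{s-3}>8d\cdot2^{s-3}$. Since $4(3d-7)<12d-27\le4(3d-6)$, the parameters in \eqref{eq:tij} are $(t,i,j)=(2,s-3,d-7)$, with $p=4\cdot3^{s-3}$. Thus $M_d(n,s)=(3s-2)d-6$.

Divide the items into $4d-9$ blocks of size $3^{s-2}$. At stage $1$, test a partition into two pools, each a union of at least two blocks. At stage $2$, split the positive pools into their blocks. At each of the other $s-2$ stages, split each positive pool into three equal parts. This strategy has full depth, and it uses at most
\[
2+(4d-9)+3d(s-2)=(3s-2)d-7
\]
tests. Finally, $n/d\to4\cdot3^{s-2}$ as $d\to\infty$.
\end{proof}

Below the threshold, formula \eqref{eq:F} still gives $T_d(n,s)$ up to an error independent of $n$ and $d$. The proof is in Appendix~\ref{app:window}.

\begin{proposition}\label{prop:window}
For $s\ge3$ and $n\ge\max\{d,2^s\}$, we have $F_d(n,s)\le T_d(n,s)<F_d(n,s)+3^s$.
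\end{proposition}

\subsection{Estimates of Upper and Lower Bounds}

Put $L=ds(n/d)^{1/s}$. We use the inequality of Cartwright and Field \cite{cf}: if real numbers $y_1,\dots,y_s\ge t>0$ have arithmetic mean $A$ and geometric mean $G$, then
\begin{equation}\label{eq:cf}
0\le A-G\le\frac1{2t}\cdot\frac1s\sum_{r=1}^s(y_r-A)^2 .
\end{equation}

\begin{corollary}\label{cor:estimate}
Let $s\ge3$ and $n>4\cdot3^{s-2}d$, and let $t$ satisfy $dt^s<n\le d(t+1)^s$. Then
\[
\lceil L\rceil\le T_d(n,s)\le\Bigl\lceil L+\frac{ds}{8t}\Bigr\rceil .
\]
In particular, both inequalities in \eqref{eq:shao} hold for $s\ge3$ and $n>d\max\{3,\lceil ds/8\rceil\}^s$.
\end{corollary}

\begin{proof}
This $t$ is the one in \eqref{eq:tij}. Let $y_1=n/(dp)$, and let $y_2,\dots,y_s$ consist of $s-1-i$ copies of $t$ and $i$ copies of $t+1$. Their product is $n/d$, so $dsG=L$. Since $\lceil dy_1\rceil=dt+j+1$, Theorem~\ref{thm:conj} gives $T_d(n,s)=\lceil dsA\rceil$. All the $y_r$ lie in $[t,t+1]$, so their variance is at most $1/4$. Now apply \eqref{eq:cf}.
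\end{proof}

\begin{remark}
The term $ds/(8t)$ has the right size. For even $s\ge4$, $t\ge3$ and $n=d\,(t(t+1))^{s/2}$, Theorem~\ref{thm:conj} gives
\[
T_d(n,s)-L=ds\Bigl(t+\frac12-\sqrt{t(t+1)}\Bigr)>\frac{ds}{8t+4}.
\]
At these values of $n$, the upper bound $\lceil L\rceil+1$ fails as soon as $ds\ge16t+8$.
\end{remark}

\subsection{Numerical Examples}

Table~\ref{tab:one} compares the two thresholds and lists the exact optimum for $n=10^4$.

\begin{table}[ht]
\centering
\begin{tabular}{cc|cc|cc}
$d$ & $s$ & threshold in \eqref{eq:shao} (rounded) & $4\cdot3^{s-2}d$ & $\lceil L\rceil$ for $n=10^4$ & $T_d(10^4,s)$\\ \hline
2 & 3 & $2.6\times10^{3}$ & 24 & 103 & 103\\
5 & 3 & $2.5\times10^{7}$ & 60 & 189 & 190\\
5 & 4 & $1.6\times10^{15}$ & 180 & 134 & 135\\
10 & 5 & $4.6\times10^{36}$ & 1080 & 200 & 200
\end{tabular}
\caption{Thresholds and exact values.}\label{tab:one}
\end{table}

Theorem~\ref{thm:conj} gives $T_2(513,4)=33$, whereas \cite[Section~5]{shao} reports the value $32$ as an instance of $T_d(n,s)<L$. That value is obtained from the expression
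\[
2+\max\{T_1(505,3)+T_1(8,3),\ T_2(505,3)\}.
\]
The first entry of the maximum is $30$, but the second is $39$. The discrepancy can be seen without our theorem: the recurrence and Proposition~2 of \cite{shao} already give
\[
T_2(505,3)\ge\min_{m\ge2}\bigl\{m+2\sqrt{1010/m}\bigr\}\ge3\sqrt[3]{1010}>30 .
\]
The conclusion drawn there, that $L$ is not always a lower bound, is nevertheless correct. Theorem~\ref{thm:sharp} gives $T_7(57,3)\le42<21\sqrt[3]{57/7}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Discussion}\label{sec:end}

For nested strategies with at most $s$ stages, Theorem~\ref{thm:exact} solves the $(n,d,s)$ problem for all parameters. When all $s\ge3$ stages must be used, Theorem~\ref{thm:conj} solves it for $n>4\cdot3^{s-2}d$. For smaller $n$ we have determined the full-depth optimum only to within $3^s$ tests, and its exact value is left open.

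One may also ask about strategies that keep the pools of each stage disjoint but mix items from different positive pools. The analysis in \cite{shao} does not cover them, since it takes the cost of $d$ positive pools to be the sum of their separate costs. The following proposition, proved in Appendix~\ref{app:cross}, shows that neither \eqref{eq:shao} nor our formulas extend to this wider class.

\begin{proposition}\label{prop:cross}
Let $d\ge2$, $s\ge3$ and $n=dr^s$, where $r$ is a positive multiple of $24$. Then $T_d(n,s)=T_d^*(n,s)=dsr$. However, there is a non-nested $s$-stage strategy, with disjoint pools in each stage, that finds all defectives with at most $dsr-r/8+1$ tests.
\end{proposition}

For fixed $d$ and $s$, this saves a fixed fraction of the tests as $r\to\infty$. Finding the optimal coefficient of $n^{1/s}$ without the nesting assumption is a natural next problem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
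\appendix

\section{Proofs of Lemmas \ref{lem:value} and \ref{lem:growth}}\label{app:products}

Let $h\ge1$ and $k\ge2$. A list attaining $P_h(k)$ is nonempty and has three properties.
\begin{itemize}
\item Its sum is exactly $k$, since otherwise an entry could be increased.
\item No entry equals $1$, since merging such an entry into another would increase the product.
\item Its entries differ by at most one, since $(a-1)(b+1)>ab$ when $a\ge b+2$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
The case $k=1$ is clear. For $k\ge2$, it suffices by the properties above to find an optimal list of length exactly $g$. Take an optimal list, and let $g'\le h$ be its length.

If $g'>g$, then $g=\lceil k/3\rceil$ and $3g'-k\ge3$. All entries are then $2$ or $3$, and at least three of them equal $2$. Replacing $2,2,2$ by $3,3$ increases the product, a contradiction.

If $g'<g$, then $3g'<k$, so some entry $a$ is at least $4$. Replace it by the two entries $2$ and $a-2$. The length is still at most $h$, and $2(a-2)\ge a$, so the new list is optimal. Repeating this step gives length $g$.
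\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The inequalities $P_h(k)\le Q_h(k)$ and $P_h(k+2)\le P_h(k+3)$ are immediate. For $k\in\{0,1\}$, the other two follow from \eqref{eq:small}. Let $k\ge2$, so that $Q_h(k)=P_h(k)$.

In a list attaining $P_h(k+1)$, decrease one entry by one. The entry was at least $2$, so the product falls by a factor of at most $2$. Hence $P_h(k+1)\le2P_h(k)$.

A list attaining $P_h(k+3)$ has sum at least $5$ and no entry $1$. We claim that one of the following replacements applies to it:
\[
(a)\to(a-3)\ \text{ for }a\ge5,\qquad(3)\to(\,),\qquad(2,4)\to(3),\qquad(4,4)\to(2,3),\qquad(2,2,2)\to(3).
\]
If the first two do not apply, all entries are $2$ or $4$. Since the sum is at least $5$, the list then contains either a $4$ and a second entry, or three entries equal to $2$. This proves the claim. Each replacement lowers the sum by $3$, does not lengthen the list, and divides the product by at most $3$. Hence $P_h(k+3)\le3P_h(k)$.
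\end{proof}

\section{Proof of Lemma \ref{lem:split}}\label{app:split}

\begin{proof}
For $h=1$, take singletons. Let $h\ge2$, put $b=a_2\cdots a_h$, and take a balanced partition into $c=\max\{2,\lceil x/b\rceil\}$ parts. Then $2\le c\le a_1$ and $x/c\le b$. It remains to check that $x/c\ge2^{h-1}$. For $c=2$, this follows from $x\ge2^h$. For $c\ge3$, we have $a_1\ge3$ and therefore $b\ge3^{h-1}$. Since $x>(c-1)b$,
\[
\frac xc>\frac23\,b\ge2\cdot3^{h-2}\ge2^{h-1}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:window}}\label{app:window}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:exact}. For the upper bound, Theorem~\ref{thm:conj} allows us to assume $n\le4\cdot3^{s-2}d$. The term with index $3(s-2)$ in \eqref{eq:F} then shows that $F_d(n,s)\le(3s-2)d$. A minimizing index $k$ therefore satisfies $k\le3s-3$, and $b:=P_{s-1}(k)\le3^{s-1}$ by Lemma~\ref{lem:value}. Write $b=a_1\cdots a_h$ as in Algorithm~\ref{alg:one}, and write $n-2^s=qb+r$ with $0\le r<b$.

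Start with the complete binary tree of height $s$. Attach $r$ extra leaves to a node of depth $s-1$. To a node of depth $s-h-1$, attach $q$ extra children, each the root of a tree with successive branching numbers $a_1,\dots,a_h$. The resulting tree has $n$ leaves, all at depth $s$, and every internal node has at least two children. It therefore defines a full-depth strategy.

The binary tree and the $r$ extra leaves account for fewer than $2^{s+1}+3^{s-1}\le3^s$ tests. The $q$ added subtrees account for at most $q+dk\le F_d(n,s)$ tests.
\end{proof}

\section{Proof of Proposition \ref{prop:cross}}\label{app:cross}

\begin{proof}
The value $dsr$ follows from Theorem~\ref{thm:conj} with $(t,i,j)=(r-1,s-1,d-1)$.

For the non-nested strategy, test $dr$ pools of size $r^{s-1}$ at stage $1$. At stages $2,\dots,s-2$, split each positive pool into $r$ equal parts. This takes at most $d(s-2)r$ tests, and the pools of stage $s-2$ have size $r^2$. If fewer than $d$ of them are positive, continue in the same way. The total is then at most $dsr-r$.

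Otherwise each of the $d$ positive pools contains exactly one defective. Choose two of them, $A$ and $B$, and finish each of the others with $2r$ tests as before. At stage $s-1$, partition $A\cup B$ into
\begin{itemize}
\item $3r/2$ mixed pools, each with $r/3$ items of $A$ and $2r/3$ items of $B$, and
\item $3r/8$ pure pools, each with $4r/3$ items of $A$.
\end{itemize}
The mixed pools cover $B$ and half of $A$, and the pure pools cover the rest of $A$.

If no pure pool is positive, the two defectives lie in at most two positive mixed pools, which contain at most $2r$ items. If a pure pool is positive, it contains the defective of $A$. Exactly one mixed pool is then positive, and its defective belongs to $B$. This leaves $4r/3+2r/3=2r$ candidates.

At stage $s$, test the candidates individually. In the second case, spend one more test on the $r/3$ items of $A$ in the positive mixed pool, so that every nondefective item is cleared by a negative test. The last two stages use at most $15r/8+2r+1$ tests on $A\cup B$. The total is at most
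\[
d(s-2)r+2(d-2)r+\frac{15r}8+2r+1=dsr-\frac r8+1 .\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
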